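# How many datasets must be pooled? A $k^{3/2}$ law for mixtures of fine-tuned kernel regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret-optimal transfer learning algorithm of Yang et al. combines kernel regressors pre-trained on $N$ datasets, and it pools all $N$ datasets to do so. We ask what can be achieved when at most $k$ datasets may be trained on together and a central planner can only mix the resulting models. For $p$ features and condition number $K$, we show that the minimax relative excess regret after $R$ rounds is
$$\exp\Big(-\Theta\Big(Rk^{3/2}\big/\sqrt{K\min\{k,\log p\}}\Big)\Big),$$
up to a constant factor, whenever $k\le K$, $N\gtrsim k$ and $p\gtrsim(Rk)^2$. The upper bound is attained by a randomized rule whose mixing coefficients do not depend on the data. The lower bound holds even for a planner who knows all the data. In a single round, groups of order $\min\{(K\log p)^{1/3},\sqrt K\}$ datasets are therefore necessary and sufficient for constant accuracy, whereas averaging needs order $K$. When $p$ is unrestricted, we compute the minimax value exactly. Finally, we prove that the law fails if we give up randomization, the use of many groups, the squared loss, or negative coefficients.

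## 1. Introduction

Consider datasets $\mathcal D_1,\dots,\mathcal D_N$ and regressors $f_\theta(x)=\phi(x)^\top\theta$ that share a feature map $\phi$ with values in $\mathbb R^p$. Each dataset comes with a pre-trained parameter $\theta_i^\star$ and a weight $w_i$, where $w$ is a probability vector. For $v\in[0,\infty)^N$, write
$$l_i(\theta)=\sum_{(x,y)\in\mathcal D_i}(f_\theta(x)-y)^2,\qquad l_v=\sum_{i=1}^N v_il_i .$$
Yang, Kratsios, Krach, Grasselli and Lucchi (2023) let a central planner steer $\Theta(t)=(\theta_1(t),\dots,\theta_N(t))$ from $\Theta(0)=\Theta^\star=(\theta_1^\star,\dots,\theta_N^\star)$. They score a trajectory by its regret
$$l_w\Big(\sum_i w_i\theta_i(T)\Big)-l^\star+\sum_{t=0}^{T-1}\Big(\lambda\|\Theta(t+1)-\Theta^\star\|^2+\beta\|\Theta(t+1)-\Theta(t)\|^2\Big),\tag{1}$$
where $l^\star=\min l_w$, $\lambda,\beta\ge0$ and $\lambda+\beta>0$. They obtain the minimizer from a Riccati system.

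Their setting is federated, but the terminal condition of that system contains the Gram matrix of all the data. Their baselines include the average of models trained on single datasets, the model trained on all datasets, and models trained on subsets of the datasets. This suggests the following question.

*If no more than $k$ datasets can be trained on together, how quickly do mixtures of the resulting models approach the optimal regret?*

To make this precise, let $\bar\theta=\sum_iw_i\theta_i^\star$. By Lemma 1 below, the least regret of a trajectory whose final mixture is $\theta$ equals
$$\mathcal R(\theta)=l_w(\theta)+\rho\|\theta-\bar\theta\|^2-l^\star .\tag{2}$$
Here $\rho>0$ depends only on $\lambda,\beta,T$ and $w$, and the best such trajectory can be written down without the data. The planner's task is thus to minimize (2).

**Definition 1 (Mixture rule).** A *coalition* is a set of at most $k$ dataset indices. In each round of a *mixture rule of order $k$*, the planner broadcasts one *anchor* $a\in\mathbb R^p$. It then requests finitely many weight vectors $v\in[0,\infty)^N$, each supported on a coalition, and receives the fine-tuned models
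$$\theta(v;a)=\operatorname*{arg\,min}_\theta\ l_v(\theta)+\rho\|\theta-a\|^2 .$$
Every anchor, and the final output, must be a *mixture*: an affine combination of $\bar\theta$ and the models received so far. A general rule may choose its requests and coefficients with full knowledge of the data. A rule is *data-free* if they depend only on $w$, the problem parameters and random coins.

We measure an output by
$$\operatorname{err}(\theta)=\frac{\mathcal R(\theta)-\min\mathcal R}{l_w(\bar\theta)},$$
its excess regret relative to the loss of the untuned mixture, which we assume to be positive. The condition number $K$ is a common bound on the operator norms of the $N$ Gram matrices, divided by $\rho$. We write $\mathcal E_{R,k}(K,N,p)$ for the supremum, over instances, of the infimum of $\operatorname{err}$ over $R$-round mixture rules of order $k$.

### 1.1 Contributions

Our main result (Corollary 1) determines $\mathcal E_{R,k}$ up to universal constants in the exponent and the prefactor. One round of order $k$ is worth
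$$k^{3/2}\big/\sqrt{\min\{k,\log p\}}$$
steps of accelerated gradient descent. The gain from pooling is therefore superlinear in $k$. In this model, the rate that follows from statistical preconditioning is $\sqrt{k/\log p}$ steps per round, which is smaller by a factor of at least $k$.

The upper bound (Theorem 1) comes from a data-free rule. The lower bound (Theorem 2) holds for all mixture rules, and also for deterministic planners that are not restricted to mixtures. It shows that the factor $\log p$ is intrinsic to the problem. When $p$ is unrestricted, a round is worth exactly $k$ Chebyshev steps, and Theorem 3 gives the minimax value in closed form.

### Outline of Paper

Section 2 describes two mixture rules, and Section 3 states their guarantees and the matching lower bounds. Section 4 removes the ingredients of the first rule one at a time. All proofs are in Appendix A.

### 1.2 Related Work

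The functional (1) builds on Casgrain and Kratsios (2021). For $k=1$, Definition 1 is a form of distributed optimization with proximal steps. Arjevani and Shamir (2015) proved that order $\sqrt K\log(1/\varepsilon)$ rounds are then needed for accuracy $\varepsilon$, by splitting the tridiagonal quadratic of Nesterov (2004) between machines. Woodworth and Srebro (2016) give related bounds for proximal oracles. Our hard instance is a thickened version of this chain. R. Wang (2026) caps the number of clients contacted in a round, with each client still acting alone. We know of no earlier analysis of the cap in Definition 1 for general $k$.

The closest upper bounds come from statistical preconditioning (Shamir et al., 2014; Zhang and Xiao, 2015). Hendrikx et al. (2020, Theorem 2) show that a random subsample of size $m$ reduces the condition number of least squares to $\mathcal O(1+K\log p/m)$. We use the same preconditioner, and their rate corresponds to depth $d=1$ in Theorem 1. What is new is that one round can apply the preconditioned operator $d$ times, and that the resulting rate is optimal.

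One-round averaging of kernel ridge regressors is studied by Zhang et al. (2015). Its bias can be removed with determinantal weights or sampling, which depend on the data (Dereziński and Warmuth, 2018; Dereziński and Mahoney, 2019). If Gram matrices may be released, merging is exact (Jin et al., 2023). Model merging is also used as a proxy for data mixing, on the strength of first-order approximations (Li et al., 2026; J. Wang et al., 2026).

We borrow several tools: anchored inclusion–exclusion (Kuo et al., 2010), weighted Chebyshev polynomials (Achieser, 1956), symmetrization (Minsky and Papert, 1969; Nisan and Szegedy, 1994), and resisting oracles (Nemirovski and Yudin, 1983). The subset lattice in our lower bound was suggested by learning graphs (Belovs, 2012). A cube root also arises for conjugate gradients under a trace bound (Spielman and Woo, 2009). We bound only operator norms, so that argument does not apply here.

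### Notation

We describe a dataset by its pairs $(u,y)$ of a feature vector $u=\phi(x)$ and a label. After a translation and a rescaling, we may assume that $\bar\theta=0$ and $\rho=1$. Mixtures are then linear combinations. Put
$$H_i=\sum_{(u,y)\in\mathcal D_i}uu^\top,\qquad b_i=\sum_{(u,y)\in\mathcal D_i}yu,\qquad H_v=\sum_iv_iH_i,\qquad b_v=\sum_iv_ib_i .$$
With $A=I+H_w$, $\theta^\circ=A^{-1}b_w$ and $\|z\|_A^2=z^\top Az$, we have
$$\theta(v;a)=(I+H_v)^{-1}(a+b_v),\qquad \operatorname{err}(\theta)=\|\theta-\theta^\circ\|_A^2\big/\,l_w(0).$$
For $S\subseteq[N]=\{1,\dots,N\}$, the vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. Logarithms are natural unless a base is shown.

## 2. Algorithms

If $k\ge N$, a single request solves the problem, so we take $k<N$. Both algorithms rest on one observation. Let $v_0$ be a sparse weight vector. The map $t\mapsto\theta((1-t)v_0+tw;a)$ involves every dataset, but its $j$-th Taylor coefficient at $0$ is a sum of terms that each involve at most $j$ datasets outside the support of $v_0$. Inclusion–exclusion can therefore assemble that coefficient from small coalitions.

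Fix a depth $1\le d<N$ and a step $0<\eta\le1/d$. For $0\le j\le d$, define the mixture
$$\mathsf T_j(v_0;a)=\sum_{|S|\le d}(-1)^{d-|S|}\binom{N-|S|-1}{d-|S|}\,\frac1{j!\,\eta^j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,\theta\big((1-i\eta)v_0+i\eta\,w_S;\,a\big).\tag{3}$$
One round with anchor $a$ yields $\mathsf T_0,\dots,\mathsf T_d$, using coalitions of size at most $|\operatorname{supp}v_0|+d$. Let $C_n$ denote the Chebyshev polynomial of the first kind of degree $n$.

**Algorithm 1 (Preconditioned Mixture Rule).** *Require:* sample size $m$, depth $d$, number of rounds $R$, confidence $\delta\in(0,1)$, step $\eta$.

1. Draw $i_1,\dots,i_m$ independently from $w$. Set
$$\nu=16K\log(4p/\delta)/m,\qquad v_0=(e_{i_1}+\dots+e_{i_m})/(m\nu),\qquad J=\lceil R/2\rceil .$$
2. Let $\chi(z)=(4z+4\nu-3)/(4\nu-1)$ and $\xi=\chi(1)$. Define $g(z)=\sum_{j<d}g_jz^j$ and $\omega_n$ by
$$1-(1-z)g(z)=\frac{C_d(\chi(z))}{C_d(\xi)},\qquad \omega_n=\frac{2C_d(\xi)\,C_{nd}(\xi)}{C_{(n+1)d}(\xi)}.$$
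3. In round $1$, with anchor $0$, set $x_0=\theta(v_0;0)$ and $x_1=x_0+\sum_{j<d}g_j\mathsf T_{j+1}(v_0;0)$.
4. For $n=1,\dots,J-1$:
   - In round $2n$, with anchor $x_n$, set $r_n=\mathsf T_1(0;x_n)-x_n$.
   - In round $2n+1$, with anchor $r_n$, set $y_n=x_n+\sum_{j<d}g_j\big(\mathsf T_j(v_0;r_n)-\mathsf T_j(v_0;0)\big)$.
   - Set $x_{n+1}=\omega_ny_n+(1-\omega_n)x_{n-1}$.
5. Return $x_J$.

The second rule omits the preconditioner and is deterministic.

**Algorithm 2 (Unpreconditioned Mixture Rule).** *Require:* order $k$, number of rounds $R$, step $\eta$. Use (3) with $d=k$.

1. In round $1$, set $z_{j-1}=\mathsf T_j(0;0)$ for $1\le j\le k$.
2. For $r=1,\dots,R-1$, use round $r+1$ with anchor $z_{rk-1}$, and set $z_{rk-1+j}=\mathsf T_j(0;z_{rk-1})-\mathsf T_j(0;0)$ for $1\le j\le k$.
3. Write the polynomial $r^\star$ of Lemma 4, with $n=Rk$, as $r^\star(h)=1-(1+h)\sum_{j<Rk}g_j^\star(-h)^j$. Return $\sum_{j<Rk}g_j^\star z_j$.

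Both rules are data-free.

## 3. Main Guarantees

We maintain one assumption throughout.

**Assumption 1 ($K$-Boundedness).** $K\ge3$, and $H_i\preceq KI$ for every $i$.

### 3.1 Optimization Guarantees – Algorithms 1 and 2

**Theorem 1 (Guarantee for Algorithm 1).** Let $1\le m\le K$, $d\ge1$ and $k=m+d<N$. For a sufficiently small $\eta$, which does not depend on the data, Algorithm 1 is an $R$-round mixture rule of order $k$. On every instance, with probability at least $1-\delta$,
$$\operatorname{err}\le\frac{37}{\delta}\exp\left(-\frac{R\,d\sqrt m}{4\sqrt{K\log(4p/\delta)}}\right).$$
It uses at most $(N+1)^d$ coalitions per round. For $m=\lceil k/2\rceil$ and $d=\lfloor k/2\rfloor$, the bound is at most
$$\frac{37}{\delta}\exp\left(-\frac{Rk^{3/2}}{17\sqrt{K\log(4p/\delta)}}\right).$$

No rule does substantially better.

**Theorem 2 (Lower Bound in Finite Dimension).** Let $1\le s\le k$ be integers, let $N\ge6k$ and $p\ge(2Rk+1)8^s$, and let $w$ be uniform.

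(i) There is an instance on which every $R$-round mixture rule of order $k$ has
$$\operatorname{err}\ge\frac14\exp\left(-\frac{28\,Rk^{3/2}}{\sqrt{Ks}}\right).$$
For any ridge parameter $\kappa>0$, the instance can be chosen so that each $\theta_i^\star$ is the ridge regressor of $\mathcal D_i$.

(ii) Consider a deterministic planner whose anchors, requests and output are arbitrary functions of the models it has received. If it uses $R$ rounds and coalitions of size at most $k$, then the same lower bound holds on some instance.

When the dimension is unrestricted, the answer is exact.

**Theorem 3 (Exact Dimension-Free Value).** For all $R,k\ge1$,
$$\sup_{N,p}\mathcal E_{R,k}(K,N,p)=\varepsilon_{Rk},\qquad\text{where}\quad\varepsilon_n=\frac K{K+1}\left(\frac{\sqrt{K+1}-1}{\sqrt{K+1}+1}\right)^{2n}.$$
Algorithm 2 has $\operatorname{err}\le\varepsilon_{Rk}+\mathcal O(\eta)$ on every instance.

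Together, these results answer the question of the introduction.

**Corollary 1 (The $k^{3/2}$ Law).** Let $k\le K$, $N\ge6k$ and $p\ge(2Rk+6)^2$. Then
$$\tfrac14e^{-84\,\Xi}\le\mathcal E_{R,k}(K,N,p)\le74\,e^{-\Xi/21},\qquad\Xi=\frac{R\,k^{3/2}}{\sqrt{K\min\{k,\log p\}}}.$$
A data-free rule meets the upper bound with probability at least $1/2$.

**Corollary 2 (One Round).** Let $N\ge6K$, $p\ge(2K+6)^2$ and $e^{-\sqrt K}\le\varepsilon\le1/8$. Up to universal constant factors, the least $k$ with $\mathcal E_{1,k}(K,N,p)\le\varepsilon$ is
$$\min\Big\{(K\log p)^{1/3}\log^{2/3}(1/\varepsilon),\ \sqrt K\log(1/\varepsilon)\Big\}.$$

### 3.2 Discussion: The Exponent $3/2$

Algorithm 1 spends half of each coalition on a preconditioner, which divides the condition number by about $k/\log p$. It spends the other half on performing $k/2$ preconditioned steps at once. The two gains, $\sqrt{k/\log p}$ and $k$, multiply.

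The lower bound has the same two factors. If the links of a chain are spread over $\mathcal O(k)$ datasets, a coalition can advance only $\mathcal O(k)$ links per round, while each link carries a weight of order $1/k$. Replacing the chain by slices of a Boolean cube of dimension $3s$ makes each link $s$ times stiffer and does not let a coalition advance any farther. This costs a factor $8^s$ in the dimension, which is the source of $\log p$.

## 4. Ablation Study

We now remove four ingredients of Algorithm 1 in turn. The ablations are proved, and involve no simulations. Table 1 summarizes them.

| Restriction | Rounds needed | Coalition size needed in one round |
|---|---|---|
| None | $\sqrt{K\min\{k,\log p\}}/k^{3/2}$ | $\min\{(K\log p)^{1/3},\sqrt K\}$ |
| Deterministic and data-free | $\sqrt K/k$ | $\sqrt K$ |
| Data-free, $M$ coalitions per round | $\sqrt{K/k}\,/\log(2M)$ | $K/\log^2(2M)$ |
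| One-sided squared loss | $\sqrt{K/k}\,/\log K$ | $K/\log^2K$ |
| Nonnegative coefficients | $K/k$ | $K$ |

*Table 1. Worst-case orders for reaching $\operatorname{err}\le1/10$. The first two rows are tight, and the others are lower bounds. The fourth row assumes anchors of relative size polynomial in $K$.*

### 4.1 Randomization

Without random coins, a data-free rule gains nothing from low dimension.

**Proposition 1.** Fix $R$, $k$ and $\varepsilon>0$. For all large $N$ and uniform $w$, every deterministic data-free rule has $\operatorname{err}\ge\varepsilon_{Rk}-\varepsilon$ on some instance with $p=1$.

### 4.2 The Number of Coalitions

The full speed-up requires exponentially many coalitions.

**Proposition 2.** Let $N=4k$ and let $w$ be uniform. Consider a data-free rule whose requests in each round are supported on at most $M$ coalitions. There is an instance with $p=\lceil R\log_2(2M)\rceil+1$ on which, with probability at least $1/2$,
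$$\operatorname{err}\ge\tfrac14\exp\Big(-23\,R\log_2(2M)\sqrt{k/K}\Big).$$

Theorem 1 with $d\approx\log M/\log(N+1)$ matches this exponent up to a factor of order $\log(N+1)\sqrt{\log p}$, in the range $1\le d\le k/2$.

### 4.3 The Squared Loss

Lemma 1 holds for every loss, so (2) and Definition 1 make sense for other convex losses. The law itself is specific to least squares.

**Proposition 3.** Replace the squared loss by $(y-u^\top\theta)_+^2$, and let $\Lambda\ge1$. Suppose that
$$R\,\lceil\log_2(\Lambda K)\rceil\le\sqrt{K/(108k)}-2 .$$
Then there is an instance with $N=2k$ on which every $R$-round mixture rule of order $k$, with anchors satisfying $\|a\|\le\Lambda\sqrt{l_w(0)}$, has $\operatorname{err}\ge1/5$.

The condition on the anchors is mild. On the event where Theorem 1 holds, Algorithm 1 satisfies it with $\Lambda=\mathcal O(\sqrt{K/\delta})$.

### 4.4 Negative Coefficients

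Averaging, even with weights fitted to the data, gives no acceleration.

**Proposition 4.** Let $N=p=\lfloor K\rfloor$ and $Rk\le N/4$. There is an instance on which every $R$-round rule of order $k$ whose mixtures are convex combinations has $\operatorname{err}\ge1/8$.

## 5. Conclusion

Optimal regret can be approached without pooling all the data, and we have determined at what rate. A round with coalitions of size $k$ is worth $k^{3/2}/\sqrt{\min\{k,\log p\}}$ accelerated gradient steps. In particular, for constant accuracy and $p$ polynomial in $K$, the jointly trained regressor is approximated by a mixture of regressors that each see only about $K^{1/3}$ datasets.

## 6. Limitations and Future Work

Our results describe how many datasets must interact, and do not provide a practical protocol. At full depth, Algorithm 1 uses exponentially many models, and its finite differences require high precision. We study the training regret and not the test risk. Theorem 2 does not cover randomized planners that broadcast anchors other than mixtures, and Corollary 1 leaves out dimensions $p\ll(Rk)^2$. For non-quadratic losses we prove only a lower bound.

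## Appendix A. Proofs and Technical Results

### A.1 Reduction of the Regret Functional

**Lemma 1.** Let $c_1=\lambda+\beta$, $c_{t+1}=\lambda+\beta c_t/(\beta+c_t)$ and $\rho=c_T/\|w\|^2$. Among trajectories with $\sum_iw_i\theta_i(T)=\theta$, the least value of (1) is (2). It is attained by
$$\theta_i(t)=\theta_i^\star+\frac{w_i}{\|w\|^2}\Big(\prod_{u=t}^{T-1}\frac\beta{\beta+c_u}\Big)(\theta-\bar\theta),\qquad1\le t\le T.$$

*Proof.* The minimum of $c\|x\|^2+\beta\|z-x\|^2$ over $x$ is $\frac{\beta c}{\beta+c}\|z\|^2$, attained at $x=\frac\beta{\beta+c}z$. By induction, the least running cost of reaching $\Theta(t)=\Theta^\star+z$ is $c_t\|z\|^2$. The shortest $z=(z_1,\dots,z_N)$ with $\sum_iw_iz_i=\theta-\bar\theta$ has $z_i=w_i(\theta-\bar\theta)/\|w\|^2$. ∎

### A.2 Proof of Theorem 1

**Lemma 2 (Taylor Coefficients from Coalitions).** Let $v_0\ge0$ satisfy $\|v_0\|_1\le1$ and $\operatorname{supp}v_0\subseteq\operatorname{supp}w$. Put $P=I+H_{v_0}$, $G=I-P^{-1}A$ and $x_0=P^{-1}b_{v_0}$. Then $\mathsf T_0(v_0;a)=P^{-1}a+x_0$, and for $1\le j\le d$,
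$$\mathsf T_j(v_0;a)=G^jP^{-1}a+G^{j-1}P^{-1}(b_w-Ax_0)+\mathcal O(\eta)\big(\|a\|+\sqrt{l_w(0)}\big).$$
The implied constant depends only on $w$, $K$ and $d$.

*Proof.* Let $M_S=H_{w_S}-H_{v_0}$ and $c_S=b_{w_S}-b_{v_0}$. Both are affine in the indicator vector of $S$. For small $t$,
$$F_S(t):=\theta\big((1-t)v_0+tw_S;a\big)=\sum_{i\ge0}(-tP^{-1}M_S)^iP^{-1}(a+b_{v_0}+tc_S).$$
The coefficient $f_j(S)$ of $t^j$ is therefore a polynomial of degree at most $j$ in that indicator vector.

A polynomial $f$ of degree at most $d$ on the subsets of $[N]$ has multilinear coefficients $\sum_{S\subseteq U}(-1)^{|U|-|S|}f(S)$, for $|U|\le d$. Summing them gives
$$f([N])=\sum_{|S|\le d}f(S)\sum_{i=0}^{d-|S|}(-1)^i\binom{N-|S|}i=\sum_{|S|\le d}(-1)^{d-|S|}\binom{N-|S|-1}{d-|S|}f(S).$$
For $S=[N]$ we have $-P^{-1}M_S=G$. Hence $f_0([N])=P^{-1}a+x_0$, and for $j\ge1$,
$$f_j([N])=G^j(P^{-1}a+x_0)+G^{j-1}(P^{-1}b_w-x_0).$$
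Since $Gx_0-x_0=-P^{-1}Ax_0$, this is the stated main term.

It remains to bound the error. The normalized finite difference in (3) is exact for $j=0$. For $j\ge1$, it differs from $f_j(S)$ by $\mathcal O(\eta)\sup_{[0,1]}\|F_S^{(j+1)}\|$. On $[0,1]$ we have $P+tM_S\succeq I$ and $\|M_S\|\le2K$. Also, $\|b_i\|^2\le Kl_i(0)\le Kl_w(0)/w_i$ whenever $w_i>0$. The supremum is thus $\mathcal O(\|a\|+\sqrt{l_w(0)})$. ∎

*Proof of Theorem 1.* Every request is supported on $\operatorname{supp}v_0\cup S$ for some $|S|\le d$. This gives the order and the number of coalitions. The algorithm uses $2J-1\le R$ rounds. Write $\hat w=\nu v_0$, and note that $\nu\ge1$ because $m\le K$.

**Step 1: the preconditioner.** We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $X_1,\dots,X_m$ be independent positive semidefinite $p\times p$ matrices with $\|X_j\|\le L$ and $\mathbb E\sum_jX_j=I$. Then $\frac12I\preceq\sum_jX_j\preceq2I$ with probability at least $1-2pe^{-1/(8L)}$.

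If $\nu\le K$, apply this to
$$X_j=\tfrac1m(H_w+\nu I)^{-1/2}(H_{i_j}+\nu I)(H_w+\nu I)^{-1/2},\qquad L=\frac{2K}{m\nu}.$$
With probability at least $1-\delta/2$,
$$\tfrac12(H_w+\nu I)\preceq H_{\hat w}+\nu I\preceq2(H_w+\nu I).$$
If $\nu>K$, these inequalities always hold. Since $H_{\hat w}+\nu I=\nu P$ and $\nu\ge1$, they imply
$$\tfrac12P\preceq A\preceq2\nu P.\tag{4}$$
The matrix $G$ is self-adjoint for the $A$-inner product. By (4), its spectrum lies in $[1-2\nu,\frac12]$, which $\chi$ maps onto $[-1,1]$.

**Step 2: the initial error.** For every $v\ge0$, the minimum of $l_v(\theta)+\|\theta\|^2$ is nonnegative and equals $l_v(0)-\|\theta(v;0)\|^2_{I+H_v}$. Hence $\|\theta^\circ\|_A^2\le l_w(0)$ and, by (4),
$$\|x_0\|_A^2\le2\nu\|x_0\|_P^2\le2\nu\,l_{v_0}(0)=2\,l_{\hat w}(0).$$
By Markov's inequality, $l_{\hat w}(0)\le2l_w(0)/\delta$ with probability at least $1-\delta/2$. On the intersection of the two events,
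$$\|x_0-\theta^\circ\|_A^2\le(1+2/\sqrt\delta)^2\,l_w(0)\le9\,l_w(0)/\delta.$$

**Step 3: the iteration.** First drop the $\mathcal O(\eta)$ terms in Lemma 2. Its case $v_0=0$ gives $\mathsf T_1(0;x)=b_w-H_wx$, so $r_n=b_w-Ax_n$. Thus $x_1=\Phi(x_0)$ and $y_n=\Phi(x_n)$, where $\Phi(x)=x+g(G)P^{-1}(b_w-Ax)$. By the definition of $g$,
$$\Phi(x)-\theta^\circ=\big(I-g(G)(I-G)\big)(x-\theta^\circ)=\frac{C_d(\chi(G))}{C_d(\xi)}(x-\theta^\circ).$$
The identity $C_{(n+1)d}=2C_dC_{nd}-C_{(n-1)d}$ now gives, by induction,
$$x_n-\theta^\circ=\frac{C_{nd}(\chi(G))}{C_{nd}(\xi)}(x_0-\theta^\circ).$$
The numerator has $A$-operator norm at most $1$, and
$$C_{nd}(\xi)\ge\frac12\Big(\frac{2\sqrt\nu+1}{2\sqrt\nu-1}\Big)^{nd}\ge\frac12e^{nd/\sqrt\nu}.$$
Since $2J\ge R$, we obtain $\operatorname{err}(x_J)\le(36/\delta)e^{-Rd/\sqrt\nu}$. The same formulas show that $\|x_n\|$ and $\|r_n\|$ are $\mathcal O(\sqrt{K\,l_w(0)/\delta})$, as claimed in Section 4.3.

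**Step 4: the finite differences.** The main terms in Lemma 2 are affine in $a$. Their linear parts are bounded independently of the data, and their constant parts are $\mathcal O(\sqrt{l_w(0)})$. By induction over the rounds, restoring the error terms moves $x_J$ by $\mathcal O(\eta)\sqrt{l_w(0)}$, with a constant that depends only on $w$ and the parameters. A small enough $\eta$ therefore replaces $36$ by $37$.

For the last claim, note that $k\ge2$ gives $\lfloor k/2\rfloor\sqrt{\lceil k/2\rceil}\ge k^{3/2}/(3\sqrt2)$, and that $12\sqrt2<17$. ∎

### A.3 Proof of Theorem 2

**Lemma 3 (A Chain).** Let $\gamma>0$, and let $\sigma>1$ solve $\sigma(\sigma-1)=\gamma$, so that $\sigma\le1+\sqrt\gamma$. For $n\ge1$ and $z\in\mathbb R^{n+1}$, let
$$\Psi(z)=\sum_{j=0}^nz_j^2+\gamma\sum_{j=1}^n(z_j-z_{j-1})^2+\sigma(z_0-1)^2+(\sigma-1)z_n^2 .$$
If $z_n=0$, then $\Psi(z)-\min\Psi\ge\frac\sigma4e^{-2n/\sqrt\gamma}$.

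*Proof.* Put $q=1-1/\sigma$. Then $\gamma(1-q)=\sigma-1$, $\gamma(1-q)/q=\sigma$ and $\gamma(1-q)^2/q=1$. These are the first-order conditions for $z_j^\circ=q^j/2$ at $j=0$, at $j=n$ and in the interior, respectively. The quadratic part of $\Psi$ is at least $\sigma z_n^2$, so
$$\Psi(z)-\Psi(z^\circ)\ge\sigma(z_n-z_n^\circ)^2=\sigma q^{2n}/4.$$
Finally, $\log(1/q)=2\operatorname{arsinh}\frac{1-q}{2\sqrt q}\le\gamma^{-1/2}$. ∎

*Proof of Theorem 2.* Let $B=\lfloor k/s\rfloor+1$. Then $B\ge2$ and $k<Bs\le2k$. Put $n=RBs$.

**Step 1: a coloured graph.** Take $RB$ blocks. The vertices of block $\ell$ are the sets $x\subseteq[3s]$ with $s\le|x|\le2s$. Join $x$ to $x\cup\{i\}$ by an edge of colour $(\ell\bmod B,\ i)$. Identify each set of size $2s$ in block $\ell$ with its complement in block $\ell+1$.

The vertex set $V$ splits into levels $V_0,\dots,V_n$, where a set $x$ in block $\ell$ has level $(\ell-1)s+|x|-s$. Let $E_j$ be the set of edges between $V_{j-1}$ and $V_j$. The graph has four properties.

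- **(a)** Each $E_j$ is biregular, with both degrees larger than $s$. Hence $|E_j|\ge s\max\{|V_{j-1}|,|V_j|\}$.
- **(b)** Edges of the same colour are vertex-disjoint. This is clear within a block, and distinct blocks that share colours are disjoint because $B\ge2$.
- **(c)** A path from a level at most $(r-1)Bs$ to level $rBs$ uses more than $k$ colours. Indeed, it crosses $B$ consecutive blocks, whose sets of colours are disjoint, and each crossing adds at least $s$ distinct elements.
- **(d)** Each level has at most $8^s/2$ vertices, and $n\le2Rk$. Hence $|V|+R+1\le p$.

**Step 2: the datasets.** We work in $\mathbb R^V$, padded with zeros. There are $3Bs\le N$ colours. Give each colour to $\lfloor N/(3Bs)\rfloor$ datasets, with at most one colour per dataset. Each colour then has total weight $\alpha\in[\frac1{6Bs},\frac1{3Bs}]$. Set $\gamma=K\alpha s/4$, so that
$$\frac{Ks}{48k}\le\gamma\le\frac K{24},$$
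and take $\sigma$ from Lemma 3. Then $\sigma\le1+\sqrt{K/24}\le K/2$.

For each edge $\{x,x'\}\in E_j$ of its colour, with $x\in V_{j-1}$, a dataset contains a point with label $0$ and feature vector
$$\sqrt{\frac\gamma{\alpha|E_j|}}\Big(\sqrt{|V_{j-1}|}\,e_x-\sqrt{|V_j|}\,e_{x'}\Big).$$
By (a), these vectors have squared norm at most $2\gamma/(\alpha s)=K/2$. By (b), they are orthogonal.

Let $\psi_j=|V_j|^{-1/2}\mathbf 1_{V_j}$. Every dataset also contains the two points $(\sqrt\sigma\,\psi_0,\sqrt\sigma)$ and $(\sqrt{\sigma-1}\,\psi_n,0)$. Thus $H_i\preceq KI$, $b_i=\sigma\psi_0$ and $l_w(0)=\sigma$.

**Step 3: the pooled problem.** For $x\in V_j$, put $z_x=\sqrt{|V_j|}\,\theta_x$. The mean of $z$ over $V_j$ is $\bar z_j=\psi_j^\top\theta$. Then
$$l_w(\theta)+\|\theta\|^2=\sum_{j=0}^n\operatorname*{avg}_{x\in V_j}z_x^2+\gamma\sum_{j=1}^n\operatorname*{avg}_{\{x,x'\}\in E_j}(z_x-z_{x'})^2+\sigma(\bar z_0-1)^2+(\sigma-1)\bar z_n^2 .$$
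By Jensen's inequality and biregularity, this is at least $\Psi(\bar z)$, with equality when $z$ is constant on each level. By Lemma 3, every $\theta$ that vanishes on $V_n$ satisfies
$$\operatorname{err}(\theta)\ge\tfrac14e^{-2n/\sqrt\gamma}\ge\tfrac14\exp\Big(-4\sqrt{48}\,Rk^{3/2}/\sqrt{Ks}\Big).\tag{5}$$
Note that $4\sqrt{48}<28$.

**Step 4: progress in one round.** Let $1\le r\le R$, and let the anchor $a$ be supported on levels at most $(r-1)Bs$. Fix a request $v$. Let $W$ be the set of vertices reachable from those levels along edges whose colours belong to the coalition. By (c), $W$ lies strictly below level $rBs$.

Every feature vector of the coalition is supported in $W$ or in its complement, so $I+H_v$ is block diagonal for this partition. Since $a+b_v$ is supported in $W$, so is $\theta(v;a)$.

By induction, all models received in rounds $1,\dots,r$, and all their mixtures, are supported strictly below level $rBs$. The output therefore vanishes on $V_n$, and (5) proves the bound in (i).

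To obtain ridge pre-training, let $\zeta=\sigma\psi_0/\kappa$ and replace each label $y$ by $y+u^\top\zeta$. The ridge regressor of $\mathcal D_i$ becomes $(\kappa I+H_i)^{-1}(\kappa\zeta+H_i\zeta)=\zeta$. So $\bar\theta=\zeta$, and centring at $\bar\theta$ recovers the instance above.

**Step 5: arbitrary deterministic planners.** Embed the features by a linear isometry $\iota:\mathbb R^V\to\mathbb R^p$. The response to $(v,a)$ is then
$$a+\iota\big(\theta(v;\iota^\top a)-\iota^\top a\big),$$
where $\theta(\cdot\,;\cdot)$ refers to the instance in $\mathbb R^V$. We choose the orthonormal columns of $\iota$ as the planner runs. Once the anchor $a_r$ of round $r$ is announced, choose all undefined columns below level $rBs$ orthogonal to $a_1,\dots,a_r$. Once the output $\hat\theta$ is announced, choose the columns of $V_n$ orthogonal to $\hat\theta$ and to all anchors. Property (d) leaves enough room for these choices.

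Then $\iota^\top a_r$ is supported below level $(r-1)Bs$. By Step 4, the responses in round $r$ involve only columns that are already defined, so they are consistent with the final instance. Finally, $\iota^\top\hat\theta$ vanishes on $V_n$, and the component of $\hat\theta$ outside the range of $\iota$ only increases the regret. Thus (5) proves (ii). ∎

### A.4 Proof of Theorem 3

**Lemma 4 (An Extremal Polynomial).** Let $n\ge1$ and $W(h)=h/(1+h)$. Let $\mathcal P_n$ be the set of real polynomials $r$ of degree at most $n$ with $r(-1)=1$.

(i) Some $r^\star\in\mathcal P_n$ satisfies $W(h)r^\star(h)^2\le\varepsilon_n$ on $[0,K]$.

(ii) Given nodes $0<h_0<\dots<h_n\le K$ with Lagrange basis $L_0,\dots,L_n$, put $\mu_j=|L_j(-1)|/\sqrt{W(h_j)}$ and $\mu=\sum_j\mu_j$. Every $r\in\mathcal P_n$ satisfies
$$\sum_j\frac{\mu_j}\mu\,W(h_j)\,r(h_j)^2\ge\mu^{-2}.$$
For a suitable choice of nodes, $\mu^{-2}=\varepsilon_n$.

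*Proof.* Let $q=\frac{\sqrt{K+1}-1}{\sqrt{K+1}+1}$, so that $K=4q/(1-q)^2$. Write $h=K\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. Then
$$Q(h)=\frac{\sin((n+\frac12)\varphi)-q\sin((n-\frac12)\varphi)}{(1-q)\sqrt K\,\sin(\varphi/2)}$$
is a polynomial of degree $n$ in $h$. Since $1+h=|1-qe^{-i\varphi}|^2/(1-q)^2$,
$$\sqrt{W(h)}\,Q(h)=\sin\Big((n+\tfrac12)\varphi+\arg(1-qe^{-i\varphi})\Big).$$
The value $h=-1$ corresponds to $e^{i\varphi}=1/q$, which gives
$$Q(-1)=q^{-n}\frac{1+q}{(1-q)\sqrt K}=\varepsilon_n^{-1/2}.$$
So $r^\star=Q/Q(-1)$ proves (i).

The inequality in (ii) follows from $1=\sum_jL_j(-1)r(h_j)$ and the Cauchy–Schwarz inequality. The phase of the sine above runs continuously from $0$ to $(n+\frac12)\pi$. Let $h_j$ be the first point where it equals $(j+\frac12)\pi$. Then $\sqrt{W(h_j)}Q(h_j)=(-1)^j$, which is also the sign of $L_j(-1)$. Hence $Q(-1)=\sum_jL_j(-1)Q(h_j)=\mu$. ∎

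*Proof of Theorem 3.* Put $n=Rk$.

**Upper bound.** Lemma 2 with $v_0=0$ gives $z_j=(-H_w)^jb_w+\mathcal O(\eta)\sqrt{l_w(0)}$. Up to an error of the same order, the output of Algorithm 2 is $\theta^\circ-r^\star(H_w)\theta^\circ$. Write $H_w=U^\top U$ and $b_w=U^\top y$, where $\|y\|^2=l_w(0)$. Then
$$\|r^\star(H_w)\theta^\circ\|_A^2=y^\top W(UU^\top)\,r^\star(UU^\top)^2\,y\le\varepsilon_n\,l_w(0).$$

**Lower bound.** Round the optimal nodes of Lemma 4 up to multiples $h_j=Kt_j/N$ of $K/N$. For large $N$ they remain distinct, and the corresponding $\mu^{-2}$ tends to $\varepsilon_n$ as $N\to\infty$. Let $w$ be uniform.

Index the coordinates by the sets $x\subseteq[N]$ with $|x|\in\{t_0,\dots,t_n\}$. For $|x|=t_j$, put
$$y_x=\Big(\frac{\mu_j}{\mu\,h_j\binom N{t_j}}\Big)^{1/2}.$$
Let $\mathcal D_i$ consist of the points $(\sqrt Ke_x,\sqrt Ky_x)$ with $i\in x$. Then $H_i\preceq KI$ and $l_w(0)=1$. The matrix $H_w$ is diagonal, with entry $h_j$ where $|x|=t_j$.

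We claim that after $r$ rounds every mixture has the form $\theta_x=y_xf(x)$, where $f$ is a polynomial of degree at most $rk$ in the indicator vector of $x$ and $f(\emptyset)=0$. Indeed, fine-tuning with weights $v$ replaces $f$ by
$$\frac{f(x)+K\sum_{i\in x}v_i}{1+K\sum_{i\in x}v_i}.$$
Any function of $\sum_{i\in x}v_i$ depends on at most $k$ indicators, so the degree grows by at most $k$.

The average of a multilinear monomial of degree $e$ over the sets of size $t$ is $\binom te/\binom Ne$. So, for the output, the average of $f$ over those sets equals $h\,g(h)$, where $h=Kt/N$ and $\deg g<n$. Put $r(h)=1-(1+h)g(h)$, which lies in $\mathcal P_n$. By Jensen's inequality and Lemma 4,
$$\operatorname{err}=\sum_j\frac{\mu_j}{\mu\,W(h_j)}\operatorname*{avg}_{|x|=t_j}\big(f(x)-W(h_j)\big)^2\ge\sum_j\frac{\mu_j}\mu W(h_j)\,r(h_j)^2\ge\mu^{-2}.\qquad∎$$

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* For the lower bound, apply Theorem 2 with $s=\min\{k,\lfloor\log_{64}p\rfloor\}$. Since $p\ge64$, we have $s\ge1$ and $s\ge\frac19\min\{k,\log p\}$. Also, $8^s\le\sqrt p$ and $2Rk+1\le\sqrt p$.

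For the upper bound, suppose first that $k\le\log p$. Then $\Xi=Rk/\sqrt K$, and Theorem 3 applies with
$$\varepsilon_{Rk}\le e^{-4Rk/\sqrt{K+1}}\le e^{-3Rk/\sqrt K}.$$
If $k>\log p$, use Theorem 1 with $\delta=1/2$, together with $\log(8p)\le\frac32\log p$. ∎

*Proof of Corollary 2.* Let $k^\ast$ be the least such $k$. The last display gives $k^\ast\le\lceil K/3\rceil\le K$, so Corollary 1 applies to every $k\le k^\ast$, with
$$\Xi(k)=\max\Big\{k/\sqrt K,\ k^{3/2}/\sqrt{K\log p}\Big\}.$$
Its lower bound gives $\Xi(k^\ast)\ge\log(1/\varepsilon)/252$. If $k^\ast>1$, its upper bound gives $\Xi(k^\ast-1)\le21\log(74/\varepsilon)$. Inverting $\Xi$ proves the claim. ∎

### A.6 Proofs for the Ablation Study

*Proof of Proposition 1.* Run the rule on the instance used for the lower bound in Theorem 3. That instance is a direct sum of one-dimensional instances, and a deterministic data-free rule acts on each summand separately. Both the excess regret and $l_w(0)$ are sums over the summands. Their ratio is therefore at least $\mu^{-2}$ on one summand. ∎

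*Proof of Proposition 2.* Let $n=p-1$ and $\gamma=K/(32k)$, and take $\sigma$ from Lemma 3. Give the edges of the path $0,1,\dots,n$ independent uniform colours $c_1,\dots,c_n\in[N]$, and let
$$l_i(\theta)=\sigma(\theta_0-1)^2+(\sigma-1)\theta_n^2+\gamma N\sum_{j:\,c_j=i}(\theta_j-\theta_{j-1})^2 .$$
Then $\|H_i\|\le\sigma+4\gamma N\le K$, $l_w(0)=\sigma$ and $l_w(\theta)+\|\theta\|^2=\Psi(\theta)$.

Fix the coins of the rule, and hence its coalitions. As in Step 4 of Section A.3, the output can have $\theta_n\ne0$ only if the path splits into $R$ consecutive, possibly empty, segments, the $r$-th of which is coloured within one coalition of round $r$. There are at most $2^{n+R-1}$ splittings and $M^R$ choices of coalitions. Each combination succeeds with probability at most $4^{-n}$. The total probability is at most $\frac12(2M)^R2^{-n}\le\frac12$.

Averaging over the coins, some fixed colouring has $\theta_n=0$ with probability at least $1/2$. Now apply Lemma 3, using $n\le2R\log_2(2M)$ and $4\sqrt{32}<23$. ∎

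*Proof of Proposition 3.* Put
$$\gamma=\frac K{12k},\qquad\sigma=\lfloor\sqrt\gamma/3\rfloor,\qquad n=\sigma-1,\qquad\tau=\frac1{10n},\qquad t=\lceil\log_2(\Lambda K)\rceil.$$
The hypothesis implies $Rt<n$. Use a coordinate $\theta_0$ on level $0$, and coordinates $\theta_{j,i}$, $i\in[N]$, on each level $j\in[n]$. Write $z_{j,i}=\sqrt N\theta_{j,i}$, $\bar z_j=\frac1N\sum_iz_{j,i}$ and $\bar z_0=\theta_0$. Let $w$ be uniform, and let
$$l_i(\theta)=\sigma(1-\bar z_0)_+^2+\gamma\sum_{j=1}^n(\bar z_{j-1}-z_{j,i}-\tau)_+^2 .$$
Since $\sum_j(\bar z_{j-1}-z_{j,i})^2\le2(N+1)\|\theta\|^2$, we have $\|H_i\|\le\sigma+3N\gamma\le K$. Also, $l_w(0)=\sigma$.

*Progress in one round.* Let the anchor $a$ vanish above level $j_0$, and consider $\theta(v;a)$. Lowering $z_{j,i}$ cannot increase the loss terms of level $j+1$. Optimality therefore forces
$$\bar z_0\le\max\{a_0,1\},\qquad z_{j,i}\le\max\{\sqrt Na_{j,i},\ \bar z_{j-1}-\tau\},$$
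and it forces $z_{j,i}\le\sqrt Na_{j,i}$ when $v_i=0$. By induction on $j$, every $\bar z_j$ is at most $\Lambda\sqrt{N\sigma}$. This is at most $\Lambda K\tau$, because $10n\sqrt{N\sigma}\le10N\sigma^2\le K$.

At most half of the $v_i$ are nonzero, so $\bar z_j\le\frac12(\bar z_{j-1})_+$ for $j>j_0$. Hence $\bar z_{j_0+t}\le\tau$. Setting all higher levels to zero makes all their terms vanish, so the unique minimizer vanishes there. After $R$ rounds, the output vanishes above level $Rt$, and in particular $\bar z_n=0$.

*The error.* By Jensen's inequality and $\gamma/n\ge9\sigma$, such an output satisfies
$$l_w(\theta)\ge\sigma(1-\bar z_0)_+^2+9\sigma(\bar z_0-\tfrac1{10})_+^2\ge0.729\,\sigma .$$
The point with all $z_{j,i}$ and $\theta_0$ equal to $\frac12$ has $l_w(\theta)+\|\theta\|^2=\sigma/2$. Thus $\operatorname{err}\ge0.229$. ∎

*Proof of Proposition 4.* Let $w$ be uniform, and let $\mathcal D_i$ be the single point $(\sqrt Ne_i,\sqrt N)$. Then $\operatorname{err}(\theta)=\frac2N\sum_i(\theta_i-\frac12)^2$.

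Fine-tuning replaces $a_i$ by $(a_i+Nv_i)/(1+Nv_i)$. It therefore preserves $[0,1]^N$ and increases the sum of the coordinates by at most $k$. Convex combinations preserve the cube and any upper bound on that sum. The mean coordinate of the output is thus at most $Rk/N\le1/4$, and Jensen's inequality gives $\operatorname{err}\ge1/8$. ∎
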